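\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tnu}{\widetilde{\nu}}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Suboptimal importance sampling seen from the optimal proposal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
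The relative error of an importance sampling estimator is determined by how far its proposal lies from the zero-variance one. Hartmann and Richter quantified this for diffusions by an exact formula and resulting nonasymptotic bounds, and for general measures by bounds in terms of Kullback--Leibler divergences. In this note, we simplify both proofs by computing under the optimal proposal. The exact formula then says that two opposite perturbations of the optimal control have Girsanov densities whose stochastic integrals cancel. The divergence bounds follow from $\log x\le x-1$, without a generalized Jensen inequality, and the upper bound improves from exponential to linear.
\end{abstract}

\section{Introduction}

Importance sampling computes an expectation by drawing from a proposal distribution and correcting each sample with a likelihood ratio. For a positive observable there is one proposal that makes the corrected samples constant. Since it can only be approximated in practice, one would like to know what the approximation costs.

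For diffusions, a proposal is generated by adding a control $u$ to the drift, and the zero-variance proposal belongs to an optimal control $u^*$. The central result of Hartmann and Richter \cite[Proposition 3.3]{HR}\footnote{Statement numbers and comments refer to the arXiv version of February 2021.} expresses the relative error through an exponential moment of $\int_0^T|u^*-u|^2\,\dd s$. Their bounds, which grow exponentially with the dimension and the time horizon, are read off from it. Curiously, the moment is taken along a third process, controlled by $2u^*-u$.

Our goal is a proof in which this process appears without calculation. The controls $u$ and $2u^*-u$ are mirror images with respect to $u^*$. Relative to the optimal dynamics, their likelihood ratios therefore differ only in the sign of one stochastic integral, and multiplying them gives the formula. Computing under the optimal proposal also shortens the proof of the principal bound that \cite{HR} gives for abstract measures, and strengthens it.

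\subsection{Literature overview}

For the role of divergences in the cost of importance sampling we refer to \cite{APSS,CD}. The formula involving $2u^*-u$ already appears in Hartmann, Sch\"utte, Weber and Zhang \cite[(2.18)--(2.20)]{HSWZ}, who follow Dupuis, Spiliopoulos and Wang \cite{DSW}. There and in \cite{HR}, the likelihood ratio is squared, the measure is changed once more, and the resulting exponents are combined. A second proof in \cite[Proposition 3.10]{HR} uses a PDE for the second moment, the Hamilton--Jacobi--Bellman (HJB) equation and the Feynman--Kac formula.

Two earlier observations are closest to our argument. First, the second moment can be represented through the reversed control $-u$, that is, by a reflection about the \emph{uncontrolled} dynamics; see \cite{DSW}, \cite[(3.2)]{Sp} and, for stopping times, \cite[Lemma 3.7]{HJSSW}. That representation still contains the observable. Second, \cite[Remark 3.5]{HR} writes the second moment as an expectation under the optimal measure, in order to apply Jensen's inequality. Our contribution is to carry out the reflection under that measure.

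The divergence bounds of \cite[Proposition 2.7]{HR} go back to Sason \cite{Sa} and to Sason and Verd\'u \cite[Theorem 10]{SV}. These proofs rest on versions of Dragomir's refinement of Jensen's inequality \cite{Dr}. We instead compare the integrals of one nonnegative function containing a free constant. This device is borrowed from the perturbation argument of Holley and Stroock \cite{HS}. For the upper bound, it is an instance of what \cite{SV} calls functional domination.

\subsection{Outline of the paper}

Section \ref{sec:div} fixes the notation and proves the divergence bounds. Section \ref{sec:path}, which needs only identity \eqref{eq:moment} from it, proves the exact formula (Theorem \ref{thm:main}) and deduces the path space bounds. We conclude in Section \ref{sec:concl}. The appendix records the remaining proofs, including those of the two standard facts that \cite{HR} quotes from the literature. No statement of \cite{HR} is assumed.

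\section{Divergence bounds for the relative error}
\label{sec:div}

Let $(\Omega,\mathcal F,\nu)$ be a probability space and let $\W:\Omega\to\R$ be measurable with $\Z=\E_\nu[e^{-\W}]<\infty$. The optimal proposal is $\dd\nu^*=\Z^{-1}e^{-\W}\dd\nu$. If we sample from a probability measure $\tnu$ with $\nu\ll\tnu$, then the one-sample estimator, divided by $\Z$, is
\[
w=\frac{e^{-\W}}{\Z}\,\frac{\dd\nu}{\dd\tnu}=\frac{\dd\nu^*}{\dd\tnu}.
\]
It has mean one under $\tnu$, and the relative error $r(\tnu)$ is by definition its standard deviation. Thus
\begin{equation}
\label{eq:moment}
1+r^2(\tnu)=\E_{\tnu}[w^2]=\E_{\nu^*}[w]\in[1,\infty].
\end{equation}

\begin{proposition}[Two-sided divergence bound]
\label{prop:div}
Let $m$ and $M$ be the infimum and the supremum of $\nu^*(E)/\tnu(E)$ over all $E\in\mathcal F$ with $\tnu(E)>0$. Then, with the convention $0\cdot\infty=0$,
\begin{equation}
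\label{eq:div}
e^{\KL(\nu^*|\tnu)+m\KL(\tnu|\nu^*)}-1\;\le\; r^2(\tnu)\;\le\;\KL(\nu^*|\tnu)+M\KL(\tnu|\nu^*).
\end{equation}
\end{proposition}

\begin{proof}
Write $S=1+r^2(\tnu)$, $K=\KL(\nu^*|\tnu)=\E_{\nu^*}[\log w]$ and $K'=\KL(\tnu|\nu^*)=\E_{\tnu}[-\log w]$. If $K=\infty$, then $S=\infty$ by \eqref{eq:moment} and there is nothing to prove. Otherwise, let $\phi(x)=x-1-\log x\ge0$ and $c>0$. Integrating $\phi(cw)$ against the measures $m\tnu\le\nu^*\le M\tnu$ gives
\[
m\,\big(\phi(c)+K'\big)\;\le\; cS-1-\log c-K\;\le\; M\,\big(\phi(c)+K'\big).
\]
The choice $c=1$ yields the upper bound. The lower bound is trivial if $S=\infty$, and otherwise $c=1/S$ yields $mK'\le\log S-K$.
\end{proof}

Since $x\le e^x-1$, this contains \cite[Proposition 2.7]{HR}, where the lower bound is the same and the upper bound is $e^{K+MK'}-1$.

\begin{example}[Two states]
For $\nu^*=(0.5,0.5)$ and $\tnu=(0.01,0.99)$ we have $r^2\approx24.3$. The upper bound in \eqref{eq:div} is about $33.5$, whereas its exponential counterpart is about $3\cdot10^{14}$. The example also settles the order of the measures in $m$ and $M$. We use the order from the proof of \cite[Proposition 2.7]{HR}. The statement printed there interchanges them, which would give the false bound $r^2\le16.8$.
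\end{example}

\section{The relative error in path space}
\label{sec:path}

We now consider the controlled diffusions
\begin{equation}
\label{eq:sde}
\dd X^v_s=(b+\sigma v)(X^v_s,s)\,\dd s+\sigma(X^v_s,s)\,\dd W_s,\qquad X^v_0=x_{\mathrm{init}}\in\R^d,\quad 0\le s\le T.
\end{equation}
Here $W$ is a $d$-dimensional Brownian motion, the matrix $\sigma$ is invertible, and $b$, $\sigma$ and the control $v$ are Borel functions that are bounded on bounded sets. Let $\P^v$ be the law of $X^v$ on $\C=C([0,T],\R^d)$.

For these laws to be defined, we assume that \eqref{eq:sde} is well posed for the controls that occur. By this we mean that there is a weak solution on $[0,T]$, and that uniqueness in law holds up to the exit time from each ball. This covers the framework of \cite{NR}, to which \cite{HR} refers. There the coefficients and controls are $C^1$ and grow at most linearly, $\sigma$ is bounded, and the admissible controls form a vector space.

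Girsanov's formula, proved in this generality in Lemma \ref{lem:gir}, reads
\begin{equation}
\label{eq:gir}
\frac{\dd\P^{v+h}}{\dd\P^v}(X^v)=\exp\left(\int_0^Th(X^v_s,s)\cdot\dd W_s-\frac12\int_0^T|h(X^v_s,s)|^2\,\dd s\right).
\end{equation}
In particular, all these laws are equivalent. We apply the definitions of Section \ref{sec:div} with $\nu=\P^0$ and $\tnu=\P^u$, and write $r(u)$ for the relative error. The functional considered in \cite{HR} is
\begin{equation}
\label{eq:work}
\W(X)=\int_0^Tf(X_s,s)\,\dd s+g(X_T),
\end{equation}
but its form will play no role. As in \cite{HR}, we let $u^*$ be a control with $r(u^*)=0$, which says precisely that $\P^{u^*}=\nu^*$. Lemma \ref{lem:hjb} confirms that the control given by the HJB equation has this property.

\subsection{Reflection about the optimal control}

\begin{theorem}[Exact formula for the relative error; {\cite[Proposition 3.3]{HR}}]
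\label{thm:main}
Let $\delta=u^*-u$. Then, as identities in $[1,\infty]$,
\begin{align}
1+r^2(u)&=\E\left[\exp\left(2\int_0^T\delta(X^u_s,s)\cdot\dd W_s-\int_0^T|\delta(X^u_s,s)|^2\,\dd s\right)\right]\label{eq:first}\\
&=\E\left[\exp\left(\int_0^T|\delta(X^{u+2\delta}_s,s)|^2\,\dd s\right)\right].\label{eq:second}
\end{align}
\end{theorem}

\begin{proof}
The right-hand side of \eqref{eq:first} is $\E_{\P^u}[w^2]$, with $w=\dd\P^{u^*}/\dd\P^u$ written out by \eqref{eq:gir}.

For \eqref{eq:second}, put $A(x)=\int_0^T|\delta(x_s,s)|^2\,\dd s$ for $x\in\C$. In \eqref{eq:gir} with $v=u^*$, the choices $h=\delta$ and $h=-\delta$ give opposite stochastic integrals, so
\begin{equation}
\label{eq:mirror}
\frac{\dd\P^{u^*+\delta}}{\dd\P^{u^*}}\cdot\frac{\dd\P^{u^*-\delta}}{\dd\P^{u^*}}=e^{-A}.
\end{equation}
The second factor is $1/w$, hence $w\,\dd\P^{u^*}=e^{A}\,\dd\P^{u^*+\delta}$. The left-hand side has total mass $1+r^2(u)$ by \eqref{eq:moment}, and the right-hand side has total mass \eqref{eq:second}.
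\end{proof}

\begin{remark}[Comparison with earlier proofs]
The probabilistic proofs in \cite{HSWZ,HR} are already short. They start from $\E_{\P^u}[w^2]$, introduce $\P^{u+2\delta}$ as an ansatz, and rewrite two different Girsanov densities in terms of the Brownian motion of that measure. The stochastic integrals are then found to cancel. One can also complete the square in \eqref{eq:first}, as the appendix of \cite{HR} does to obtain bounds, and then change the measure again. The derivation of \eqref{eq:second} above does not pass through \eqref{eq:first}. It involves one Brownian motion and one stochastic integral, and no square is expanded or completed. It also explains the control $u+2\delta=u^*+\delta$, which is the mirror image of $u=u^*-\delta$.
\end{remark}

\subsection{Bounds and extensions}

The bounds of \cite[Corollary 3.6]{HR} follow from the formula, as they do there.

\begin{corollary}[Dependence on dimension and time horizon]
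\label{cor:bounds}
Let $h_1,h_2$ be measurable with $0\le h_1(t)\le|\delta(x,t)|\le h_2(t)$ for all $x$ and $t$. Then
\[
\exp\left(\int_0^Th_1^2(s)\,\dd s\right)-1\le r^2(u)\le\exp\left(\int_0^Th_2^2(s)\,\dd s\right)-1.
\]
In particular, if $0\le\varepsilon_1\le|\delta_i|\le\varepsilon_2$ for every component $i$, then $e^{d\varepsilon_1^2T}-1\le r^2(u)\le e^{d\varepsilon_2^2T}-1$.
\end{corollary}

\begin{proof}
Bound the integrand in \eqref{eq:second}. For the last claim, take $h_j=\sqrt d\,\varepsilon_j$.
\end{proof}

For completeness, we also recover \cite[Corollary 3.2 and Proposition 3.8]{HR}, which do not mention the reflected process.

\begin{proposition}[Bounds along the optimal and the simulated process]
\label{prop:other}
With $A$ as above and $a=1+\sqrt2$,
\[
\exp\left(\tfrac12\E\big[A(X^{u^*})\big]\right)\le1+r^2(u)\le\E\big[e^{a^2A(X^u)}\big]^{1/a}.
\]
\end{proposition}

\begin{proof}
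See Appendix \ref{app:proofs}.
\end{proof}

\begin{remark}[Random stopping times]
\label{rem:stop}
Let the coefficients and controls be defined for all $s\ge0$, and let $\tau$ be the first exit time from an open set. Suppose that, for the controls $0$, $u$, $u^*$ and $u+2\delta$, equation \eqref{eq:sde} is well posed up to $\tau$ and $\tau$ is almost surely finite. Then \eqref{eq:gir} holds for the laws of the stopped paths, with $\tau$ in place of $T$ (see Appendix \ref{app:aux}). The proof of Theorem \ref{thm:main} therefore applies unchanged, each integral running up to the exit time of the process inside it. This is the extension stated without proof in \cite[Section 4.3]{HR}.
\end{remark}

\section{Conclusion and outlook}
\label{sec:concl}

In this note, we have treated the second moment of the normalized importance weight as a first moment under the optimal proposal. For abstract measures, the divergence bounds then reduce to the nonnegativity of $x-1-\log x$. For diffusions, the exact formula reduces to the reflection identity \eqref{eq:mirror}. That identity uses only that the log-likelihood ratio is the sum of a part that is odd in the perturbation and an explicit even part. The argument can therefore be repeated for any family of proposals that satisfies \eqref{eq:gir}, such as those generated by bounded path-dependent controls.

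\appendix
\section{Appendix}

\subsection{Proofs for Section \ref{sec:path}}
\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:other}]
As in \cite{HR}, we use the inequalities of H\"older and Jensen. Evaluate $A$ and $w$ along $X^{u^*}$, and set
\[
N=\int_0^T\delta(X^{u^*}_s,s)\cdot\dd W_s,\qquad D_\theta=e^{\theta N-\theta^2A/2}\quad(\theta\in\R).
\]
Each $D_\theta$ is the terminal value of a positive local martingale started at one, so $\E[D_\theta]\le1$. By \eqref{eq:gir}, $D_{-1}=\dd\P^u/\dd\P^{u^*}$ and $w=e^{N+A/2}$. By \eqref{eq:moment}, $\E[w]=1+r^2(u)$.

Using $a^2=2a+1$, we have $w=D_a^{1-1/a}\,(e^{a^2A}D_{-1})^{1/a}$, and H\"older's inequality gives the upper bound.

For the lower bound we may assume $\E[w]<\infty$. Then $e^{A/12}=w^{1/3}D_{-1/2}^{2/3}$ is integrable, again by H\"older's inequality. Hence $\E[A]<\infty$ and $\E[N]=0$, and Jensen's inequality gives $\E[w]\ge e^{\E[A]/2}$.
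\end{proof}

\subsection{Auxiliary statements}
\label{app:aux}

Both lemmas below are standard, and the earlier probabilistic proofs rely on the same facts. We include them to show that no further integrability condition is hidden in Theorem \ref{thm:main}.

We take as known Girsanov's theorem for bounded integrands \cite[Section 3.5]{KS}. It states that if $H$ is bounded and progressively measurable, then $\exp(\int_0^TH_s\cdot\dd W_s-\frac12\int_0^T|H_s|^2\,\dd s)$ is the density of a probability measure under which $W-\int_0^\cdot H_s\,\dd s$ is a Brownian motion on $[0,T]$. The localization that follows is classical, cf.\ \cite{McK}.

\begin{lemma}[Likelihood ratio of two controlled diffusions]
\label{lem:gir}
If \eqref{eq:sde} is well posed for $v$ and $v+h$, then \eqref{eq:gir} holds.
\end{lemma}

\begin{proof}
Let $G_t$ be the right-hand side of \eqref{eq:gir} with $t$ in place of $T$. Since $\sigma$ is invertible, $W$ and hence $G_T$ are almost surely measurable functions of $X^v$. For $n>|x_{\mathrm{init}}|$ and $x\in\C$, let
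\[
\tau_n(x)=T\wedge\inf\{s:|x_s|\ge n\},\qquad\C_n=\{x\in\C:\max_s|x_s|<n\}.
\]
Along $X^v$, the integrand $h$ is bounded up to $\tau_n$. Under the measure with density $G_{\tau_n}$, the process $X^v$ therefore solves the equation with control $v+h$ up to $\tau_n$. By uniqueness, its stopped path has the law of the stopped path of $X^{v+h}$. Membership in $\C_n$ is determined by the stopped path, and $\tau_n=T$ on $\C_n$. For every Borel set $E\subset\C$ we obtain
\[
\P^{v+h}(E\cap\C_n)=\E\big[G_T\,\mathbf 1_{E\cap\C_n}(X^v)\big].
\]
As $\C_n\uparrow\C$, monotone convergence finishes the proof.
\end{proof}

For Remark \ref{rem:stop}, use the same proof on the space of paths stopped at a finite exit time $\tau$, with $\tau_n=\tau\wedge n\wedge\inf\{s:|x_s|\ge n\}$ and $\C_n=\{\tau<n,\ \max_{s\le\tau}|x_s|<n\}$. Then $\tau_n=\tau$ on $\C_n$, and these sets again exhaust the space.

\begin{lemma}[The HJB control has zero variance]
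\label{lem:hjb}
Let $\W$ be given by \eqref{eq:work}, and let $V\in C^{2,1}(\R^d\times[0,T])$ solve
\[
\partial_tV+\tfrac12\sigma\sigma^\top:\nabla^2V+b\cdot\nabla V-\tfrac12|\sigma^\top\nabla V|^2+f=0,\qquad V(\cdot,T)=g.
\]
If \eqref{eq:sde} is well posed for the controls $0$ and $u^*=-\sigma^\top\nabla V$, then $r(u^*)=0$.
\end{lemma}

\begin{proof}
Write $V_0=V(x_{\mathrm{init}},0)$. It\^o's formula along $X=X^0$ gives
\[
g(X_T)-V_0=\int_0^T\left(\tfrac12|u^*|^2-f\right)(X_s,s)\,\dd s-\int_0^Tu^*(X_s,s)\cdot\dd W_s.
\]
By \eqref{eq:gir}, this means $e^{-\W}=e^{-V_0}\,\dd\P^{u^*}/\dd\P^0$. The estimator $e^{-\W}\,\dd\P^0/\dd\P^{u^*}$ is thus almost surely constant.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APSS} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M.~Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statistical Science}, 32(3), 2017.

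\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{The Annals of Applied Probability}, 28(2):1099--1135, 2018.

\bibitem{Dr} S.~S.~Dragomir. Bounds for the normalised Jensen functional. \emph{Bulletin of the Australian Mathematical Society}, 74(3):471--478, 2006.

\bibitem{DSW} P.~Dupuis, K.~Spiliopoulos, and H.~Wang. Importance sampling for multiscale diffusions. \emph{Multiscale Modeling \& Simulation}, 10(1):1--27, 2012.

\bibitem{HJSSW} C.~Hartmann, A.~J\"oster, C.~Sch\"utte, A.~Sikorski, and M.~Weber. Importance sampling of unbounded random stopping times: computing committor functions and exit rates without reweighting. arXiv:2601.01489, 2026.

\bibitem{HR} C.~Hartmann and L.~Richter. Nonasymptotic bounds for suboptimal importance sampling. arXiv:2102.09606, 2021. Published in \emph{SIAM/ASA Journal on Uncertainty Quantification}, 12(2):309--346, 2024.

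\bibitem{HSWZ} C.~Hartmann, C.~Sch\"utte, M.~Weber, and W.~Zhang. Importance sampling in path space for diffusion processes with slow-fast variables. arXiv:1502.07899, 2015.

\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{Journal of Statistical Physics}, 46:1159--1194, 1987.

\bibitem{KS} I.~Karatzas and S.~E.~Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, second edition, 1991.

\bibitem{McK} H.~P.~McKean. \emph{Stochastic Integrals}. Academic Press, 1969.

\bibitem{NR} N.~N\"usken and L.~Richter. Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. arXiv:2005.05409, 2020.

\bibitem{Sa} I.~Sason. Tight bounds for symmetric divergence measures and a new inequality relating $f$-divergences. In \emph{IEEE Information Theory Workshop}, 2015. arXiv:1502.06428.

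\bibitem{SV} I.~Sason and S.~Verd\'u. $f$-divergence inequalities via functional domination. arXiv:1610.09110, 2016. Full version with proofs: $f$-divergence inequalities, \emph{IEEE Transactions on Information Theory}, 62(11), 2016.

\bibitem{Sp} K.~Spiliopoulos. Nonasymptotic performance analysis of importance sampling schemes for small noise diffusions. \emph{Journal of Applied Probability}, 52(3):797--810, 2015. arXiv:1310.6928.

\end{thebibliography}
\end{document}
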